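# Fourteen Missing Entries Can Create a Spurious Minimum on the Grassmannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a low-rank matrix is fully observed, the unregularized matrix factorization cost on the Grassmannian has no spurious local minimum. We show how little missing data this property tolerates. For every rank $r\ge2$ and all dimensions at least $r+5$, fourteen missing entries create a nondegenerate spurious minimum for an open set of incoherent, well-conditioned matrices. Incoherent rank-one matrices, in contrast, tolerate logarithmically many missing entries. For fixed $r\ge 3$ the failure is typical. Take an $n\times n$ matrix with fixed singular values and uniformly random singular vectors, and observe each entry independently with probability $p$. Then spurious minima exist with high probability whenever $n^{-c}\le p\le1-n^{-c}$, for some $c=c(r)>0$.

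## 1 Introduction

In matrix completion, one sees the entries of a rank-$r$ matrix $\mathbf M\in\mathbb R^{m\times n}$ on a set $\Omega$ and wants the rest. A common method fits a product $\mathbf X\mathbf Y^\top$ by least squares. Eliminating $\mathbf Y$ leaves a function of the column space $[\mathbf X]\in\mathsf{Gr}(m,r)$:

$$
f([\mathbf X]):=\min_{\mathbf Y\in\mathbb R^{n\times r}}g(\mathbf X,\mathbf Y),\qquad g(\mathbf X,\mathbf Y):=\sum_{(i,j)\in\Omega}\big((\mathbf X\mathbf Y^\top)_{ij}-M_{ij}\big)^2. \tag{1.1}
$$

Ahn and Suarez (2021) describe this cost through principal angles. With full observations, they show that every critical point other than the ground truth has a direction of negative curvature. Their simulations use uniformly random singular vectors and independent sampling, and show a very similar landscape unless the sampling probability is small. Their first open question is whether the theory extends to partial observations.

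We show that the strict saddle conclusion does not extend, even to the mildest forms of missing data.

First, for every $r\ge2$, a fixed pattern of fourteen missing entries creates a spurious minimum with positive definite Hessian for suitable ground truths (Theorem 2). These can have arbitrarily large dimensions, with coherence and condition number arbitrarily close to one. Their missing entries are uniquely determined. The restriction on the rank is sharp: a rank-one matrix of bounded coherence tolerates on the order of $\log m$ missing entries (Theorem 1).

Second, for fixed $r\ge3$, the ground truth need not be designed. In the square version of the model simulated by Ahn and Suarez, for every fixed $p\in(0,1)$, there are $n^{\Omega(\log n)}$ spurious minima with high probability as $n\to\infty$. Spurious minima remain when only a fraction $n^{-c}$ of the entries is missing (Theorem 4).

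### 1.1 Related work

The fully observed landscape goes back to Baldi and Hornik (1989); see Pitaval et al. (2015) for the Grassmannian gradient flow. Alimisis and Vandereycken (2022) showed that the region of geodesic convexity must depend on the spectrum, correcting a claim of Ahn and Suarez. That correction leaves the strict saddle property intact.

Under random sampling, Ge et al. (2016, 2017) and Chen and Li (2019) exclude spurious minima for costs that penalize large rows. Guarantees without a penalty, such as those of Ma et al. (2020), follow an algorithm from a good initial point. Dai et al. (2011, 2012) observed that (1.1) has discontinuities that can block descent. Our minima lie at points where the cost is analytic.

Weighted low-rank approximation of general data can have local minima (Srebro and Jaakkola, 2003) and is NP-hard (Gillis and Glineur, 2011). For exactly low-rank data, Cheng and Ge (2018) give counterexamples under semi-random sampling.

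The closest result we know is that of Yalcin et al. (2022) for the symmetric factorization $\mathbf X\mathbf X^\top$. They perturb instances that have several completions, and obtain spurious minima with as few as $2r$ missing entries. For fixed $r$, those ground truths concentrate on boundedly many rows, so their coherence is of order $n$. Their incoherent examples omit on the order of $n^2$ entries in a designed pattern. We obtain incoherence and a bounded number of missing entries together, and we also treat the case where both the matrix and the pattern are random.

We borrow three ideas. Like Yalcin et al., we apply the implicit function theorem at a degenerate instance. Encoding a polynomial by point-line incidences goes back to von Staudt and underlies the universality theorem of Mnëv (1988). Our count follows the second moment argument for cliques (Bollobás and Erdős, 1976).

### 1.2 Setting and notations

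**Setting.** Let $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be the singular value decomposition. The coherence of $\mathbf M$ is the largest squared row norm of $\sqrt{m/r}\,\mathbf U$ and $\sqrt{n/r}\,\mathbf V$. We write $S_j$ for the set of rows observed in column $j$. The usual constant factors in (1.1) are omitted.

**Other notations.** The rows of $\mathbf X$ are $\mathbf x_i$, and $\mathbf X_S$ keeps the rows in $S$. Unmarked norms are Euclidean or Frobenius. The symbols $\|\cdot\|_\Omega^2$ and $\|\cdot\|^2_{I\times J}$ denote sums of squares over $\Omega$ and over $\Omega\cap(I\times J)$.

## 2 Background on the partially observed cost

### 2.1 Nondegenerate minima

Call $[\mathbf X]$ *regular* if every $\mathbf X_{S_j}$ has rank $r$. The cost is analytic near regular points. A *nondegenerate minimum* is a regular critical point with positive definite Hessian. A local minimum is *spurious* if $f>0$ there. By the implicit function theorem, nondegenerate spurious minima survive small perturbations of $\mathbf M$.

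We use two affine charts of $\mathsf{Gr}(m,r)$ around $\mathbf X$. One is $\{\mathbf X+\boldsymbol\Delta:\mathbf X^\top\boldsymbol\Delta=0\}$. The other fixes an invertible $r\times r$ submatrix $\mathbf X_F$.

**Lemma 1 (lifting).** *In either chart, $[\mathbf X]$ is a nondegenerate minimum of $f$ if and only if, for some $\mathbf Y$, the pair $(\mathbf X,\mathbf Y)$ is a critical point of $g$ with positive definite Hessian. In that case $f([\mathbf X])=g(\mathbf X,\mathbf Y)$.*

*Proof.* The function $g$ is a convex quadratic in $\mathbf Y$, with Hessian blocks $2\mathbf X_{S_j}^\top\mathbf X_{S_j}$. These are positive definite exactly at regular points. There the Hessian of $f$ is the Schur complement of the $\mathbf Y$-block in the Hessian of $g$. ∎

### 2.2 A two-scale parametrization

Let $H$ and $K$ be small sets of rows and columns, with complements $I$ and $J$. Given an orthogonal matrix $\mathbf R$ and a scalar $s\ne0$, put

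$$
\mathbf x_h=\tilde{\mathbf a}_h,\qquad \mathbf y_j=\tilde{\mathbf b}_j,\qquad \mathbf x_i=s\mathbf R\tilde{\mathbf a}_i,\qquad \mathbf y_k=s^{-1}\mathbf R\tilde{\mathbf b}_k \tag{2.1}
$$

for $h\in H$, $j\in J$, $i\in I$ and $k\in K$. Then

$$
g=P+\sum_{(h,k)\in\Omega\cap(H\times K)}\big(s^{-1}\langle\tilde{\mathbf a}_h,\mathbf R\tilde{\mathbf b}_k\rangle-M_{hk}\big)^2, \tag{2.2}
$$

where

$$
P:=\|\tilde{\mathbf A}\tilde{\mathbf B}^\top-\mathbf M\|_{H\times J}^2+\|\tilde{\mathbf A}\tilde{\mathbf B}^\top-\mathbf M\|_{I\times K}^2+\|s\tilde{\mathbf A}\mathbf R^\top\tilde{\mathbf B}^\top-\mathbf M\|_{I\times J}^2 .
$$

For tiny $s$, the factors can fit two thin strips while ignoring the large block $I\times J$. We need to keep $s$ from moving. We will choose the pattern on $H\times K$ so that, when all but one of the inner products in (2.2) vanish, the last is a product of at least three small parameters. This ties $s$ to that product. Changing a parameter then costs more on the strips than it gains on the large block.

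## 3 Geometry of the almost fully observed case

### 3.1 Rank one

**Theorem 1 (stability in rank one).** *Let $\mathbf M=\mathbf u\mathbf v^\top\neq0$ with $\|\mathbf u\|=1$. Suppose that all missing entries lie in a set $H$ of $k$ rows, and that $\|\mathbf u_H\|\le10^{-k/2}/8$. Then every local minimum of $f$, regular or not, is global.*

*Proof.* Put $\epsilon=\|\mathbf u_H\|$, $\Lambda=10^{k/2}$ and $I=[m]\setminus H$. We have

$$
f(\mathbf x)=\sum_jv_j^2\big(\|\mathbf u_{S_j}\|^2-\gamma_j(\mathbf x)\big),\qquad \gamma_j(\mathbf x)=\frac{\langle\mathbf u_{S_j},\mathbf x_{S_j}\rangle^2}{\|\mathbf x_{S_j}\|^2},
$$

with $\gamma_j=0$ if $\mathbf x_{S_j}=0$. For $b>0$ and $|a|\le b/4$, the function $\varphi(t)=(a+bt)^2/(1+t^2)$ is strictly convex on $|t|\le1/3$, because

$$
(1+t^2)^3\varphi''(t)=(b^2-a^2)(2-6t^2)-4abt(3-t^2)\ge b^2/4 .
$$

Let $\mathbf x$ be a local minimum and $\mathbf y$ an optimal second factor. If $\mathbf y=0$, then $\mathbf x+t\mathbf u$ has smaller cost for small $t\neq0$, so $\mathbf y\ne0$. The pair $(\mathbf x,\mathbf y)$ is a local minimum of $g$. Stationarity in the fully observed rows shows that $\mathbf x_I$ is a multiple of $\mathbf u_I$.

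Suppose $\mathbf x_I=0$, and replace this block by $t\mathbf u_I$. If $\mathbf x_{S_j}\ne0$, then $\gamma_j$ becomes $\varphi(t\|\mathbf u_I\|/\|\mathbf x_{S_j}\|)$ with $|a|\le\epsilon$ and $b=\|\mathbf u_I\|\ge1/2$. Otherwise $\gamma_j$ jumps upward. So the average of the costs at small $\pm t$ is below $f(\mathbf x)$, a contradiction. We may therefore normalize $\mathbf x_I=\mathbf u_I$.

Starting from $Z=I$, repeatedly add to $Z$ any row $h\notin Z$ with $|x_h|\le3\|\mathbf x_Z\|$. At the end $\|\mathbf x_Z\|\le\Lambda$, and for every $j$,

$$
\langle\mathbf u_{S_j\cap Z},\mathbf x_{S_j\cap Z}\rangle\ge1-\epsilon^2-\epsilon\Lambda\ge1/2. \tag{3.1}
$$

Multiply $\mathbf x_Z$ by a scalar $\lambda$ near $1$. If $S_j\subseteq Z$, then $\gamma_j$ is unchanged. Otherwise $\gamma_j=\varphi(t)$ with

$$
t=\lambda\|\mathbf x_{S_j\cap Z}\|/\|\mathbf x_{S_j\setminus Z}\|<1/3,\qquad |a|\le\epsilon,\qquad b\ge1/(2\Lambda)\ge4\epsilon .
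$$

One such column with $v_j\ne0$ would make $f$ strictly concave in $\lambda$. Hence $S_j\subseteq Z$ whenever $v_j\neq0$.

Finally, along $\mathbf x+t\mathbf u$, the cost of such a column is

$$
v_j^2\,\frac{\|\mathbf u_{S_j}\|^2\|\mathbf x_{S_j}\|^2-\langle\mathbf u_{S_j},\mathbf x_{S_j}\rangle^2}{\|\mathbf x_{S_j}+t\mathbf u_{S_j}\|^2}.
$$

By (3.1), this strictly decreases for $t\ge0$ unless it is zero. Thus $f(\mathbf x)=0$. ∎

### 3.2 Rank at least two

Let $H=[5]$ and $K=[4]$. Let $\Omega_{14}$ contain every position outside $H\times K$, together with

$$
(1,1),\ (2,2),\ (3,3),\ (4,4),\ (5,1),\ (5,4). \tag{3.2}
$$

Exactly fourteen entries are missing.

**Theorem 2 (fourteen missing entries).** *Let $r\ge2$, and let $\mathbf M_0$ be any rank-$r$ matrix whose first five rows and first four columns vanish. Every neighborhood of $\mathbf M_0$ contains a nonempty relatively open set of rank-$r$ matrices for which $f$, with $\Omega=\Omega_{14}$, has a nondegenerate spurious minimum.*

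*Proof.* Steps 1–4 treat $r=2$.

*Step 1: the ground truth.* Factor the $I\times J$ block of $\mathbf M_0$ as $\mathbf A_I\mathbf B_J^\top$, where $\mathbf A_I=[\mathbf u_1\ \mathbf u_2]$ and $\mathbf B_J=[\mathbf v_1\ \mathbf v_2]$ satisfy

$$
\mathbf A_I^\top\mathbf A_I=\mathbf B_J^\top\mathbf B_J=\mathsf{diag}(\sigma_1,\sigma_2),\qquad\sigma_1\ge\sigma_2>0 .
$$

Put $\rho=1/8$. For small $\epsilon\in\mathbb R^3$, let $\mathbf M=\mathbf A\mathbf B^\top$, with the remaining rows

$$
\mathbf a_1=\mathbf b_1=(1,0),\qquad\mathbf a_2=\mathbf b_2=(0,1),\qquad\mathbf a_3=\mathbf b_3=(1,1),
$$

$$
\mathbf a_4=(1,\epsilon_3),\qquad\mathbf a_5=(\epsilon_1,\rho),\qquad\mathbf b_4=(\epsilon_2,\rho).
$$

We will find a spurious minimum for some arbitrarily small $\epsilon$, whatever $\sigma_1,\sigma_2$ are. Applying this to $T\mathbf M_0$, dividing by $T$ and letting $T\to\infty$ then gives examples arbitrarily near $\mathbf M_0$.

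*Step 2: coordinates.* Use (2.1) with the rotation for which $\langle\mathbf a,\mathbf R\mathbf b\rangle=\det(\mathbf a,\mathbf b)$. Introduce scalars $c_1,\dots,c_5,\tau_1,\dots,\tau_5,\alpha,\beta,\theta,\eta$. Set $s=\alpha\beta\theta/\eta$ and

$$
\begin{aligned}
\tilde{\mathbf a}_1&=(1,0),&\tilde{\mathbf b}_1&=(1,s\tau_1),\\
\tilde{\mathbf a}_2&=(0,1),&\tilde{\mathbf b}_2&=(-s\tau_2,c_4),\\
\tilde{\mathbf a}_3&=(c_1,c_2),&\tilde{\mathbf b}_3&=c_5\tilde{\mathbf a}_3+(0,s\tau_3/c_1),\\
\tilde{\mathbf a}_4&=c_3(1,\theta),&\tilde{\mathbf b}_4&=\beta(1,\theta)+(0,s\tau_4/c_3),\\
\tilde{\mathbf a}_5&=\alpha\tilde{\mathbf b}_1-(0,s\tau_5).
\end{aligned}
$$

Let $z$ collect these fourteen scalars together with $\tilde{\mathbf A}_I$ and $\tilde{\mathbf B}_J$.

Where $\alpha\beta\theta\eta c_1c_3\ne0$, the map $z\mapsto(\mathbf X,\mathbf Y)$ is a local diffeomorphism into the chart that fixes the first two rows of $\mathbf X$. Indeed, the dimensions agree, $\mathbf y_1=(\tau_1,-1/s)$ determines $s$, and all other coordinates can then be read off.

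The entries of $\mathbf X\mathbf Y^\top$ at the positions (3.2) are

$$
\tau_1,\quad\tau_2,\quad\tau_3,\quad\tau_4,\quad\tau_5,\quad\eta+\alpha\tau_4/c_3+\beta\tau_5-\alpha\beta\tau_1 .
$$

No negative power of $s$ remains. So $g$ extends analytically across $\alpha\beta\theta=0$ as a function of $(z,\epsilon)$.

*Step 3: the Hessian.* Take $\epsilon=0$, and let $z_0$ be the point

$$
c_l=1,\quad\tau=(1,1,2,0,0),\quad\alpha=\beta=\theta=0,\quad\eta=\rho^2,\quad\tilde{\mathbf A}_I=\mathbf A_I,\quad\tilde{\mathbf B}_J=\mathbf B_J .
$$

Since $s$ vanishes to third order at $z_0$, we may set $s=0$ in a second-order expansion. Write increments with dots. There is no linear term, and the quadratic term is $\|\dot\tau\|^2+\dot\eta^2+Q_0+Q_1$, where

$$
\begin{aligned}
Q_0={}&\|\dot{\mathbf v}_1\|^2+\|\dot{\mathbf v}_2\|^2+\|\dot{\mathbf v}_1+\dot{\mathbf v}_2+\dot c_1\mathbf v_1+\dot c_2\mathbf v_2\|^2+\|\dot{\mathbf v}_1+\dot c_3\mathbf v_1+\theta\mathbf v_2\|^2+\sigma_1\alpha^2\\
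&+\|\dot{\mathbf u}_1\|^2+\|\dot{\mathbf u}_2+\dot c_4\mathbf u_2\|^2+\|\dot{\mathbf u}_1+\dot{\mathbf u}_2+(\dot c_5+\dot c_1)\mathbf u_1+(\dot c_5+\dot c_2)\mathbf u_2\|^2+\sigma_1\beta^2,\\
Q_1={}&-2\rho\big(\alpha\langle\dot{\mathbf v}_1,\mathbf v_2\rangle+\beta\langle\dot{\mathbf u}_1,\mathbf u_2\rangle+\sigma_2\beta\theta\big).
\end{aligned}
$$

The nine terms of $Q_0$ come, in order, from the five rows of $H\times J$ and the four columns of $I\times K$. The form $Q_1$ comes from the nonzero residuals in row 5 and column 4.

The form $Q_0$ is positive definite in its variables. If it vanishes, its first line forces $\dot{\mathbf v}_1,\dot{\mathbf v}_2,\dot c_1,\dot c_2,\dot c_3,\theta,\alpha$ to vanish. Its second line gives $\beta=0$, $\dot{\mathbf u}_1=0$, $\dot{\mathbf u}_2=-\dot c_4\mathbf u_2$ and $\dot c_5\mathbf u_1+(\dot c_5-\dot c_4)\mathbf u_2=0$, so the other variables vanish too.

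Orthogonality of $\mathbf v_1$ and $\mathbf v_2$ gives

$$
\sigma_2\theta^2\le2\|\dot{\mathbf v}_1\|^2+2\|\dot{\mathbf v}_1+\dot c_3\mathbf v_1+\theta\mathbf v_2\|^2. \tag{3.3}
$$

Therefore

$$
|Q_1|\le\rho\big(\sigma_2\alpha^2+\|\dot{\mathbf v}_1\|^2+2\sigma_2\beta^2+\|\dot{\mathbf u}_1\|^2+\sigma_2\theta^2\big)\le\tfrac38Q_0 .
$$

The Hessian at $z_0$ is thus positive definite. The implicit function theorem gives an analytic family $z(\epsilon)$ of critical points with positive definite Hessian and $g>0$.

*Step 4: leaving the set $\alpha\beta\theta=0$.* Include $\epsilon$ in the second-order expansion. The variables $\tau,\eta$ still decouple. In the remaining variables, the linear part $\dot z$ of $z(\epsilon)-z_0$ minimizes $Q_0(\dot z-e)+Q_1(\dot z)$. Here $e$ has $(\alpha,\beta,\theta)=\epsilon$ and all other coordinates zero.

In the norm $\sqrt{Q_0}$, stationarity gives $\|\dot z-e\|\le\frac38\|\dot z\|$. Hence

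$$
Q_0(\dot z-e)\le\tfrac9{25}Q_0(e).
$$

In the direction $\epsilon=(1,0,0)$ this yields $(\dot\alpha-1)^2\le9/25$. In the direction $(0,1,0)$ it yields $(\dot\beta-1)^2\le9/25$. In the direction $(0,0,1)$, together with (3.3), it yields $(\dot\theta-1)^2\le18/25$.

So none of the analytic functions $\alpha(\epsilon),\beta(\epsilon),\theta(\epsilon)$ vanishes identically. Their product is then nonzero for some arbitrarily small $\epsilon$. For such $\epsilon$, Step 2 and Lemma 1 give a nondegenerate spurious minimum.

We also record that the residual $\mathbf E$, equal to $\mathbf X\mathbf Y^\top-\mathbf M$ on $\Omega$ and to zero elsewhere, is arbitrarily close to $-\mathbf M_0$ after the rescaling in Step 1.

*Step 5: higher rank.* Perturb the $I\times J$ block of $\mathbf M_0$ so that its singular values are distinct. Orthogonal transformations of the rows in $I$ and the columns in $J$ preserve $\|\cdot\|_\Omega$. We may therefore write $\mathbf M_0=\mathbf M_0'\oplus\mathbf D$, where $\mathbf D$ is the diagonal matrix of the $r-2$ largest singular values.

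Replace $\mathbf M_0'$ by a nearby rank-two example, with minimum $(\mathbf X',\mathbf Y')$ and $\|\mathbf E\|_{\rm op}<\sigma_{\min}(\mathbf D)$. Then $\mathbf X=\mathbf X'\oplus\mathbf D^{1/2}$ and $\mathbf Y=\mathbf Y'\oplus\mathbf D^{1/2}$ form a critical point of $g$.

An increment orthogonal to $\mathbf X$ has upper blocks $\boldsymbol\Delta_1,\boldsymbol\Delta_2$ orthogonal to $\mathbf X'$, and zero lower blocks. Let $\boldsymbol\Gamma_{ab}$ be the blocks of the increment of $\mathbf Y$. The quadratic term of $g$ is the rank-two term in $(\boldsymbol\Delta_1,\boldsymbol\Gamma_{11})$ plus

$$
\|\boldsymbol\Delta_2\mathbf D^{1/2}\|^2+\|\boldsymbol\Gamma_{12}\mathbf D^{1/2}\|^2+2\langle\mathbf E,\boldsymbol\Delta_2\boldsymbol\Gamma_{12}^\top\rangle+\|\mathbf X'\boldsymbol\Gamma_{21}^\top\|^2+\|\boldsymbol\Gamma_{22}\mathbf D^{1/2}\|^2 .
$$

The total is positive definite, so Lemma 1 applies. Openness follows from nondegeneracy. ∎

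**Corollary 3 (the rank threshold).** *Let $r\ge2$, $n\ge m\ge r+5$ and $\epsilon>0$. Fourteen missing entries create a nondegenerate spurious minimum for a nonempty open set of rank-$r$ matrices with condition number at most $1+\epsilon$ and coherence at most $\frac m{m-5}+\epsilon$.*

*For $r=1$ and coherence $\mu$, no set of $k$ missing entries creates a spurious local minimum if $m\ge64\mu k10^k$.*

*Proof.* In Theorem 2, take equal singular values, and let the nonzero rows of $\mathbf U$ and $\mathbf V$ form equal-norm tight frames. In Theorem 1, use $\|\mathbf u_H\|^2\le\mu k/m$. ∎

**Remark 1.** These instances have a unique rank-$r$ completion. The fully observed block $\mathbf M_{IJ}$ has rank $r$, which forces $\mathbf M_{HK}=\mathbf M_{HJ}\mathbf M_{IJ}^+\mathbf M_{IK}$.

## 4 Geometry of the randomly observed case

Theorem 2 tunes a few rows very precisely. A random matrix supplies rows only within $n^{-\gamma}$ of prescribed targets, for a small $\gamma$. We compensate by replacing $\alpha\beta\theta$ with a product of many factors.

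### 4.1 An incidence that almost holds

A *configuration* on a bipartite graph assigns a vector in $\mathbb R^r$ to each vertex. We call the two sides points and lines. For an edge $e$, let $t_e$ be the inner product of its two vectors.

**Lemma 2 (near incidence).** *For $r\ge3$ and $\ell\ge1$, there are a bipartite graph with edge set $E\sqcup\{*\}$ and a configuration $w^\circ$ of nonzero vectors with the following properties.*

1. *Near $w^\circ$ there are analytic coordinates $(t,\zeta)$, where $t=(t_e)_{e\in E}$ and $\zeta$ includes $\theta_1,\dots,\theta_\ell$. Both $t$ and the $\theta_l$ vanish at $w^\circ$. For an analytic vector function $\lambda$,*
$$
t_*=\theta_1\cdots\theta_\ell+\langle\lambda(t,\zeta),t\rangle. \tag{4.1}
$$
2. *If a matrix $\boldsymbol\Gamma$ satisfies $\mathbf a^\top\boldsymbol\Gamma\mathbf b=0$ for every point-line pair $(\mathbf a,\mathbf b)$ of $w^\circ$ joined in $E$, then $\boldsymbol\Gamma$ is a multiple of the identity.*

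*Proof.* First let $r=3$. We project two points repeatedly, from centers $\mathbf o_l$ onto lines $\mathbf d_l$.

The points are $\mathbf o_1,\dots,\mathbf o_{\ell+1}$ and $\mathbf x_l,\mathbf x'_l$ for $0\le l\le\ell$. The lines are $\mathbf d_l,\mathbf y_l,\mathbf y_l'$ for $1\le l\le\ell$, and $\mathbf y_{\ell+1}$.

For $1\le l\le\ell$, join $\mathbf y_l$ to $\mathbf x_{l-1}$ and $\mathbf o_l$, and join $\mathbf x_l$ to $\mathbf y_l$ and $\mathbf d_l$. Do the same with primes on $\mathbf x$ and $\mathbf y$. Join $\mathbf y_{\ell+1}$ to $\mathbf x_\ell$ and $\mathbf o_{\ell+1}$. These edges form $E$. The edge $*$ joins $\mathbf x'_\ell$ to $\mathbf y_{\ell+1}$.

Index the standard basis modulo 3, and define $w^\circ$ by

$$
\mathbf o_l=\mathbf x_l=\mathbf x_l'=\mathbf e_l,\qquad\mathbf y_l=\mathbf y_l'=\mathbf e_{l+1},\qquad\mathbf d_l=\mathbf e_{l-1}+\mathbf e_{l+1},
$$

except that $\mathbf x_0'=\mathbf e_2$ and $\mathbf y_1'=\mathbf e_0$. Put $\theta_l=\langle\mathbf o_l,\mathbf d_l\rangle$. All $t_e$ and $\theta_l$ vanish at $w^\circ$.

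List the centers first, then the $\mathbf d_l$, then $\mathbf x_0,\mathbf x_0',\mathbf y_1,\mathbf y_1',\mathbf x_1,\mathbf x_1'$, and so on. Count the pairs $(\mathbf o_l,\mathbf d_l)$ as edges along with $E$. The earlier neighbors of each vertex are linearly independent at $w^\circ$. So the Jacobian of $(t,\theta)$ is block triangular with full row rank, and these functions extend to a coordinate system.

On $\{t=0\}$, the point $\mathbf x_l$ is orthogonal to $\mathbf y_l$ and $\mathbf d_l$. It is therefore a nonvanishing analytic multiple of

$$
\hat{\mathbf x}_l=\theta_l\mathbf x_{l-1}-\langle\mathbf x_{l-1},\mathbf d_l\rangle\mathbf o_l,
$$

and likewise with primes. Let $D_l=\det(\mathbf x_{l-1},\mathbf x'_{l-1},\mathbf o_l)$. Expanding the cross product gives

$$
\hat{\mathbf x}_l\times\hat{\mathbf x}_l'=\theta_lD_l\,\mathbf d_l .
$$

At $w^\circ$ we have $\langle\mathbf d_l,\mathbf o_{l+1}\rangle=1$ and $D_1\ne0$. Up to nonvanishing analytic factors, it follows that $D_{l+1}=\theta_lD_l$ and $t_*=D_{\ell+1}=\theta_1\cdots\theta_\ell$ on $\{t=0\}$. Absorb the factor into $\theta_1$. Taylor's formula in $t$ gives (4.1).

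For $r>3$, add one point and one line for each remaining basis vector, and list them first. Join every new point to every old line, and every new line to every old point. Earlier neighbors remain independent. On $\{t=0\}$, the old points lie in the three-dimensional space annihilated by the new lines, and the old lines restrict to linear forms on it. The same calculation applies in an analytically varying basis of that space.

Finally, add to $E$ disjoint edges on new vertices, carrying the pairs $(\mathbf e_i,\mathbf e_j)$ for distinct $i,j\in[r]$ and $(\mathbf e_1+\mathbf e_i,\mathbf e_1-\mathbf e_i)$ for $2\le i\le r$. They preserve the first property and force the second. ∎

### 4.2 From a near incidence to a spurious minimum

Let $m=n$. Rescale the ground truth as $\mathbf M=\mathbf A\mathbf B^\top$, with $\mathbf A=\sqrt n\,\mathbf U$ and $\mathbf B=\sqrt n\,\mathbf V\boldsymbol\Sigma$. Implied constants may depend on $r,\ell,\boldsymbol\Sigma$. Put

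$$
\delta=n^{-1/(40r)},\qquad L=10r .
$$

The *targets* of the vertices in Lemma 2 are their vectors in the configuration with $t=0$, all $\theta_l=\delta$, and the other coordinates as at $w^\circ$. Also fix $L$ *padding targets* in $\mathbb R^r$, any $r$ of them independent, the first $r$ being $\mathbf e_1,\dots,\mathbf e_r$. They define $L$ classes.

**Definition 1 (sites).** A *site* is a pair $(H,K)$ of sets of rows and columns with the following structure.

- $H$ has one row for each point and $k_0\ge1$ padding rows of each class.
- $K$ has one column for each line and $k_0$ padding columns of each class.
- Each $\mathbf a_h$ and $\mathbf b_k$ is within $\delta^2$ of its target.
- The observed positions in $H\times K$ are exactly the edges $E\sqcup\{*\}$.

Let $\bar k=\max(|H|,|K|)$. Let $F\subset H$ and $F'\subset K$ each consist of one designated member of each of the first $r$ classes. The site is *good at density $p$* if the following three conditions hold, together with their transposes.

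- **(G1)** Every column in $J$ observes padding rows of at least $r$ classes.
- **(G2)** For every $h\in H$, the sum of $\mathbf b_j\mathbf b_j^\top$ over the $j\in J$ with $S_j\supseteq F\cup\{h\}$ is $\gtrsim np^{r+1}\mathbf I$.
- **(G3)** $\|\mathbf M\|^2_{I\times J}\gtrsim pn^2$.

**Proposition 3 (good sites give minima).** *Let $\ell$ be a sufficiently large constant depending only on $r$. Let $p\in(0,1]$, and suppose*

$$
\bar k^3/p^{r+1}\le\delta^{-1/2}. \tag{4.2}
$$

*For large $n$, each good site yields a nondegenerate spurious minimum $[\mathbf X]$ with*

$$
\|\mathbf X_H-\mathbf A_H\|=O(\delta),\qquad\|\mathbf X_I\|=o(1/n),\qquad f([\mathbf X])=(1-o(1))\|\mathbf M\|_\Omega^2 .
$$

*Proof.* Use (2.1) with $\mathbf R=-\mathbf I$. Write $w=(\tilde{\mathbf A}_H,\tilde{\mathbf B}_K)$, $\xi=(\tilde{\mathbf A}_I,\tilde{\mathbf B}_J)$ and $w^M=(\mathbf A_H,\mathbf B_K)$.

Fix $\tilde{\mathbf A}_F=\mathbf A_F$. Also fix the first coordinate of $\tilde{\mathbf b}_{k_1}$ at its true value, where $k_1\in F'$ has target $\mathbf e_1$. Then $(w,\xi,s)$, for $s\neq0$, are local coordinates for the pairs $(\mathbf X,\mathbf Y)$ with $\mathbf X_F=\mathbf A_F$. In them,

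$$
g=P(w,\xi,s)+\sum_{e\in E\sqcup\{*\}}(t_e/s+M_e)^2,\qquad M_e=O(\delta^2). \tag{4.3}
$$

*Step 1: eliminating $\xi$.* Keep $w$ within a small constant distance of $w^M$. For $j\in J$ and $S=S_j\cap H$, condition (G1) gives $\sigma_{\min}(\tilde{\mathbf A}_S)\gtrsim1$. The transposed bound holds too. So $P(w,\cdot,0)$ is a quadratic with Hessian $\gtrsim\mathbf I$. Its minimizer satisfies

$$
\|\tilde{\mathbf b}_j-\mathbf b_j\|=\|\tilde{\mathbf A}_S^+(\tilde{\mathbf A}_S-\mathbf A_S)\mathbf b_j\|\lesssim\|w-w^M\|\,\|\mathbf b_j\|, \tag{4.4}
$$

and similarly for $\tilde{\mathbf a}_i$.

The function $P$ is a polynomial of degree six in $O(n)$ variables. For $\|\xi\|\le n$ and $|s|\le1$, its derivatives are bounded by a fixed power of $n$. Hence there is an absolute constant $C_0\ge1$ such that the following holds for large $n$, with $N=n^{C_0}$ and $|s|\le1/N$. On the ball $\|\xi\|\le n$, the function $P(w,\cdot,s)$ has Hessian $\gtrsim\mathbf I$ and an interior minimizer. By implicit differentiation, its minimum value $\Phi(w,s)$ has derivatives of orders up to three bounded by $N$.

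The exponent $C_0$ does not depend on $\ell$, which affects only implied constants. We fix $\ell\ge 9+360rC_0$, so that

$$
\delta^{\ell/3}\le\delta^3N^{-3}. \tag{4.5}
$$

When $\|w-w^M\|=O(\delta)$, condition (G3), the bound (4.4) and $\delta=o(p)$ give

$$
\partial_s\Phi(w,0)=2\!\!\sum_{(i,j)\in\Omega\cap(I\times J)}\!\!M_{ij}\langle\tilde{\mathbf a}_i,\tilde{\mathbf b}_j\rangle\ge2\|\mathbf M\|_{I\times J}^2-O(\delta n^2)\gtrsim pn^2. \tag{4.6}
$$

*Step 2: the strips determine the configuration.* Put $\Psi(w)=\Phi(w,0)-\|\mathbf M\|^2_{I\times J}$. This is the sum over $j\in J$ of the squared distances from $\mathbf A_S\mathbf b_j$ to $\mathsf{col}(\tilde{\mathbf A}_S)$, plus the transposed sum. It has a zero minimum at $w^M$.

The derivatives of the projector onto a column space are bounded in terms of the least singular value alone. Since $\|\mathbf A_H\|^2\|\mathbf B\|^2+\|\mathbf B_K\|^2\|\mathbf A\|^2=O(n\bar k)$, the first three derivatives of $\Psi$ are $O(n\bar k)$.

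Consider a direction $(\dot{\mathbf A},\dot{\mathbf B})$ at $w^M$ with $\dot t=0$. Column $j$ contributes $\min_{\mathbf y}\|\dot{\mathbf A}_S\mathbf b_j-\mathbf A_S\mathbf y\|^2$ to the quadratic term of $\Psi$. Recall that $\dot{\mathbf A}_F=0$. If $h\notin F$ and $S\supseteq F\cup\{h\}$, this contribution is at least

$$
\min_{\mathbf y}\Big[\|\mathbf A_F\mathbf y\|^2+\big(\langle\dot{\mathbf a}_h,\mathbf b_j\rangle-\langle\mathbf a_h,\mathbf y\rangle\big)^2\Big]\gtrsim\langle\dot{\mathbf a}_h,\mathbf b_j\rangle^2 .
$$

Write $\dot{\mathbf b}_k=\boldsymbol\Gamma\mathbf b_k+\dot{\mathbf b}_k'$ with $\dot{\mathbf B}'_{F'}=0$. The part involving $\boldsymbol\Gamma$ does not contribute to the quadratic term, so the same bound applies to $\dot{\mathbf B}'$. Apply (G2) to the largest rows of $\dot{\mathbf A}$ and $\dot{\mathbf B}'$. The quadratic term is then

$$
\gtrsim\frac{np^{r+1}}{\bar k}\big(\|\dot{\mathbf A}\|^2+\|\dot{\mathbf B}'\|^2\big).
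$$

The condition $\dot t=0$ gives $|\mathbf a_h^\top\boldsymbol\Gamma\mathbf b_k|\lesssim\|\dot{\mathbf A}\|+\|\dot{\mathbf B}'\|$ for $(h,k)\in E$. The normalization gives $\mathbf e_1^\top\boldsymbol\Gamma\mathbf b_{k_1}=0$. By Lemma 2(2) and continuity, $\|\boldsymbol\Gamma\|\lesssim\|\dot{\mathbf A}\|+\|\dot{\mathbf B}'\|$. Consequently $\|\dot{\mathbf B}\|\lesssim\sqrt{\bar k}\,(\|\dot{\mathbf A}\|+\|\dot{\mathbf B}'\|)$.

Now write $w=(t,\zeta)$, appending the free padding coordinates to $\zeta$. This change of coordinates and its inverse have bounded derivatives. Since $\nabla\Psi(w^M)=0$, we have proved

$$
\nabla^2_{\zeta\zeta}\Psi\gtrsim\frac{np^{r+1}}{\bar k^2}\,\mathbf I \tag{4.7}
$$

at $w^M$. By (4.2) and the third derivative bound, (4.7) persists within distance $O(\delta)$.

The point $w^M=(t^M,\zeta^M)$ has $t^M=O(\delta^2)$ and $\theta_l^M=\delta+O(\delta^2)$. In particular, $\|\nabla_\zeta\Psi(0,\zeta^M)\|\lesssim n\bar k\delta^2$. By strong convexity, $\Psi(0,\cdot)$ has a critical point $\zeta^\star$ with

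$$
\|\zeta^\star-\zeta^M\|\lesssim\delta^2\bar k^3/p^{r+1}=o(\delta).
$$

*Step 3: coordinates for the scale.* Let $z=(\zeta,\tau,\eta)$, and substitute

$$
s=s(z):=\theta_1\cdots\theta_\ell/\eta,\qquad t=s\tau .
$$

This is a smooth change of coordinates where $\eta$ and all $\theta_l$ are positive. By (4.1) and (4.3), the cost with $\xi$ eliminated is $\mathcal G(z)=G(z,s(z))$, where

$$
G(z,s)=\Phi\big((s\tau,\zeta),s\big)+\sum_{e\in E}(\tau_e+M_e)^2+\big(\eta+\langle\lambda(s\tau,\zeta),\tau\rangle+M_*\big)^2 .
$$

Let $\mathcal B$ be the closed ball of radius $\delta/4$ around $(\zeta^\star,0,0)$. On it, each $\theta_l$ lies in $[\delta/2,2\delta]$, and the first three derivatives of $G$ are $O(N)$.

At $s=0$, the second derivative of the squared terms in a direction $\dot z$ is

$$
2\|\dot\tau\|^2+2(\dot\eta+\langle\lambda,\dot\tau\rangle)^2+O(\delta)\|\dot z\|^2 .
$$

Also, $G_s(z,0)$ differs from (4.6) by $O(n\bar k)=o(pn^2)$. Combining these facts with (4.7) and the derivative bounds, we obtain

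$$
G_{zz}\succeq c_0\mathbf I,\qquad 1\le G_s\lesssim N,\qquad|G_\eta|\lesssim1 \tag{4.8}
$$

for $z\in\mathcal B$ and $0\le s\le N^{-3}$, with a constant $c_0>0$.

*Step 4: an interior minimum.* Put $\eta_0=\delta^{2\ell/3}$, and minimize $\mathcal G$ on the compact set $\mathcal B\cap\{\eta\ge\eta_0\}$. On this set, (4.5) gives

$$
0<s(z)\le2^\ell\delta^{\ell/3}\le\delta^2N^{-3}. \tag{4.9}
$$

In particular, $\mathcal G(z)=G(z,0)+o(\delta^2)$.

Let $\Phi^\star=\Phi((0,\zeta^\star),0)$. On the boundary sphere of $\mathcal B$, we have $G(z,0)-\Phi^\star\gtrsim\delta^2$, by (4.7) and $M_e=O(\delta^2)$. At $(\zeta^\star,0,\eta_0)$ the same difference is $O(\delta^4)$. So no minimizer lies on the sphere.

On the face $\eta=\eta_0$,

$$
\partial_\eta\mathcal G=G_\eta-\frac{\theta_1\cdots\theta_\ell}{\eta_0^2}G_s\le O(1)-2^{-\ell}\delta^{-\ell/3}<0 .
$$

So no minimizer lies on that face either, and the minimum is attained in the interior.

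*Step 5: nondegeneracy.* For a direction $\dot z$, put $\omega=\sum_l\dot\theta_l/\theta_l-\dot\eta/\eta$. The first derivative of $s(z)$ is $s\omega$. Its second derivative is

$$
s\Big(\omega^2-\sum_l\dot\theta_l^2/\theta_l^2+\dot\eta^2/\eta^2\Big)\ge s\big(\omega^2-4\|\dot z\|^2/\delta^2\big).
$$

The chain rule, (4.8) and completing the square in $\omega$ give

$$
\begin{aligned}
\nabla^2\mathcal G[\dot z,\dot z]&\ge\big(c_0-O(Ns/\delta^2)\big)\|\dot z\|^2-O(Ns)|\omega|\|\dot z\|+\big(1-O(Ns)\big)s\omega^2\\
&\ge\big(c_0-O(Ns/\delta^2)-O(N^2s)\big)\|\dot z\|^2 .
\end{aligned}
$$

By (4.9), this is positive for $\dot z\ne0$.

The eliminated $\xi$-block is also positive definite, so Lemma 1 gives a nondegenerate minimum of $f$. It satisfies $\|w-w^M\|=O(\delta)$ and $\|\mathbf X_I\|\le sn=o(1/n)$. Finally,

$$
\|\mathbf M\|_\Omega^2\ge f\ge\|\mathbf M\|^2_{I\times J}-o(1)\ge\|\mathbf M\|_\Omega^2-O(n\bar k),
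$$

and $n\bar k=o(\|\mathbf M\|_\Omega^2)$ by (G3). ∎

### 4.3 Random instances

**Theorem 4 (typical failure).** *For every $r\ge3$ there are constants $c,C>0$ with the following property. Fix a positive diagonal matrix $\boldsymbol\Sigma$. Let $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, where $\mathbf U,\mathbf V\in\mathbb R^{n\times r}$ are independent, uniformly random matrices with orthonormal columns. Each statement below holds with probability $1-o(1)$ as $n\to\infty$.*

1. *Suppose entries are observed independently with probability $p\in[n^{-c},1-n^{-c}]$. Then $f$ has at least*
$$
\exp\left(\frac{\log^2n}{4\log\frac1{1-p}}\right)
$$
*nondegenerate spurious minima with cost $(1-o(1))\|\mathbf M\|^2_\Omega$ and with all principal angles to $[\mathbf U]$ equal to $\pi/2-o(1)$.*
2. *There is a set of at most $C$ entries, depending on $\mathbf M$, whose removal from the fully observed matrix creates a nondegenerate spurious minimum.*

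*Proof.* Fix $\ell$ as in Proposition 3. For the first statement, put $q=1-p$ and

$$
k_0=\left\lceil\frac{3\log n}{2L\log(1/q)}\right\rceil .
$$

Then $\bar k\lesssim n^c\log n$, $q^{Lk_0}\le n^{-3/2}$ and $q^{-\bar k}\le n^{3/2+O(c)}$, with constants depending only on $r$. Choose $c$ so small that, for large $n$, (4.2) holds and

$$
p^{-|E|-1}q^{-\bar k/2}\le n^{0.8}. \tag{4.10}
$$

Note that (4.2) implies $\bar k\le n^{0.01}$.

*Candidates.* We can write $\mathbf A=\mathbf W(\mathbf W^\top\mathbf W/n)^{-1/2}$ with $\mathbf W$ standard Gaussian. With high probability, this normalization moves bounded rows by $O(n^{-1/3})=o(\delta^2)$. By the Chernoff bound, each of the boundedly many targets has $\gtrsim n\delta^{2r}=n^{0.95}$ rows within distance $\delta^2$. Each $\mathbf e_i$ also has $\gtrsim n$ rows within distance $1/(2r)$. The same statements hold for $\mathbf B$. Condition on such $\mathbf A$ and $\mathbf B$.

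For each slot of a site, reserve a pool of $\lceil n^{0.9}\rceil$ rows or columns within $\delta^2$ of its target. The pools can be chosen disjoint. A *candidate* selects one member of each pool. Let $Z$ count the candidates that are sites, that is, those on which $\Omega$ has the required pattern.

*Counting sites.* Consider a part of the required pattern with $a$ rows and $b$ columns. Since $ab\le\bar k(a+b)/2$, the bound (4.10) shows that it occurs with probability at least $n^{-0.8(a+b)}$. Applied to the whole pattern, this gives

$$
\mathbb EZ\ge n^{0.1(|H|+|K|)}\ge\exp\left(\frac{0.3\log^2n}{\log(1/q)}\right).
$$

If two candidates share $a$ rows and $b$ columns, the probability that both are sites is at most $n^{0.8(a+b)}$ times the product of their probabilities. Two uniformly chosen candidates agree in a given set of $a+b$ slots with probability at most $n^{-0.9(a+b)}$. Summing over sets of slots,

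$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+n^{-0.1})^{2\bar k}=1+o(1).
$$

Thus $Z=(1+o(1))\mathbb EZ$ with high probability.

*Most sites are good.* Fix a candidate. Conditions (G1)–(G3) involve only positions outside $H\times K$, so they are independent of its being a site.

A given row or column violates (G1) with probability at most

$$
2^Lq^{(L-r+1)k_0}\le2^Ln^{-1.35}.
$$

A union bound gives (G1) with probability $1-o(1)$.

For $h\in H$ and $i\le r$, count the columns $j\in J$ that observe $F\cup\{h\}$ and satisfy $\|\mathbf b_j-\mathbf e_i\|\le1/(2r)$. This count is binomial with mean $\gtrsim np^{r+1}\ge\sqrt n$. With probability $1-o(1)$, all these counts and their transposes exceed half their means. Every unit vector has a coordinate $i$ of magnitude at least $1/\sqrt r$. Its inner product with each corresponding $\mathbf b_j$ then has magnitude at least $1/(2\sqrt r)$. This proves (G2).

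There are $\gtrsim n^2$ positions in $I\times J$ with both vectors within $1/(2r)$ of $\mathbf e_1$, and $M_{ij}\ge1/2$ at each. The Chernoff bound gives (G3).

The expected number of sites that are not good is therefore $o(\mathbb EZ)$. By Markov's inequality, there are at least $\mathbb EZ/2$ good sites with high probability.

*Distinctness and angles.* Apply Proposition 3 to each good site. The diagonal of the projector onto $\mathsf{col}(\mathbf X)$ is $\gtrsim1/\bar k$ on $H$ and $o(1/n^2)$ elsewhere. So $[\mathbf X]$ determines $H$. By (G1), $K$ is exactly the set of columns that observe no padding row of $H$. Distinct sites therefore give distinct minima.

Moreover, $\sigma_{\min}(\mathbf X)\gtrsim1$ and $\|\mathbf U^\top\mathbf X\|\lesssim\bar k/\sqrt n=o(1)$. So all principal angles tend to $\pi/2$. This proves the first statement.

For the second statement, take $k_0=1$ and any candidate. Remove exactly the positions of $H\times K$ that are not edges. Their number depends only on $r$. The resulting site is good at density $1$, and Proposition 3 applies. ∎

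## 5 Discussion

Several questions remain.

**The number of missing entries.** We do not claim that fourteen is the smallest possible number. What is the least number that works for matrices of bounded coherence and arbitrarily large size? In rank one, is the logarithm in Theorem 1 the right order?

**Other ranks and densities.** Theorem 4 needs $r\ge3$ because Lemma 2 uses projections in a plane. It does not cover ranks one and two, or densities below $n^{-c}$. The constant $c$ is very small and the result is asymptotic, so it does not conflict with the simulations of Ahn and Suarez. The largest density at which spurious minima are typical is unknown to us.

**Consequences for algorithms.** The minima of Theorem 4 are highly coherent and far from the ground truth, and we prove no lower bound on the measure of their basins. They rule out a global strict saddle theorem for (1.1) in the stated range. They do not rule out convergence from a random or spectral start, or a benign landscape after regularization.
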